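\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}

\title{Superlinear Lower Bounds for Robust Multilevel Space Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace descent and multigrid methods need a space decomposition that is stable in the energy norm. We study how cheap such a decomposition can be for linear finite elements for diffusion on a uniform planar mesh with $N$ unknowns. The diffusion tensor may change from element to element, and stability must survive an extreme anisotropy ratio $\kappa\ge\exp(N^4)$. The cost is the size of a linear circuit of depth $L$ that generates the basis vectors; a hierarchy with $L$ levels is such a circuit. The worst-case cost is $\Theta(N\log N)$ for logarithmic depth and $N^{1+1/(2L)+o(1)}$ for fixed $L$, and nested dissection attains both. The lower bounds are unconditional, apply also to symmetric positive definite preconditioners of the same depth, and remain superlinear for $L=N^{o(1)}$. If the basis vectors are stored explicitly, polynomial anisotropy already forces $\Theta(N^{3/2})$ nonzeros.
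\end{abstract}

\tableofcontents

\section{Introduction}
The subject of this paper is the quadratic minimization problem
\begin{equation}\label{eq:min}
\min_{x\in\R^N}\ \tfrac12(Ax,x)-(f,x),
\end{equation}
where $A$ is sparse and symmetric positive definite (SPD). Subspace correction methods~\cite{Xu} solve \eqref{eq:min} by minimizing over the members of a decomposition $\R^N=\mathcal V_1+\dots+\mathcal V_J$. Their speed is governed by the best constant $C_A$ in the following condition.
\begin{itemize}
\item (SD) Every $v\in\R^N$ has a splitting $v=\sum_iv_i$, $v_i\in\mathcal V_i$, with $\sum_i\|v_i\|_A^2\le C_A\|v\|_A^2$.
\end{itemize}

In~\cite{CHW}, Chen, Hu and Wu proved that randomized fast subspace descent (RFASD) has the rate $1-1/(JC_A)$ on such problems. With a multilevel decomposition, it solves Nesterov's worst problem in a number of epochs independent of $N$. They asked how a stable decomposition can be obtained for a given SPD matrix, and pointed to algebraic multigrid. The hope behind this question is a hierarchy with $O(N)$ coefficients whose constant $C_A$ does not deteriorate with the entries of $A$.

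Such robustness is possible for diagonally dominant matrices. Lee, Peng and Spielman~\cite{LPS} showed that they have uniformly good preconditioners of size $O(N)$ and polylogarithmic depth. Diffusion problems with bounded anisotropy reduce to that class~\cite{BHV}, and the analysis of algebraic multigrid for it is posed as a problem in~\cite{Simons}. For more general matrices there is a two-level theory~\cite{XZ,KSA}. Much less is known about obstructions. Hoffman, Martin and Rose~\cite{HMR} showed that the $N\log N$ fill of nested dissection~\cite{George} is optimal among elimination orderings, which says nothing about approximate methods. Kyng and Zhang~\cite{KZ} showed that several structured systems are as hard as general ones, which gives conditional hardness. We know of no earlier unconditional superlinear bound for general low-depth preconditioners.

We show that the hope fails for a scalar equation in the plane. Let $\mathcal A(n,\kappa)$ be the set of linear finite element matrices of $-\operatorname{div}(\mathsf K\nabla u)$ on a uniform mesh with $N=n^2$ unknowns, where $\mathsf K$ is constant on each element and $I\preceq\mathsf K\preceq\kappa I$. Call a linear circuit \emph{admissible} if it generates a decomposition with $C_A\le\kappa^{1/4}$, or applies an SPD preconditioner with condition number at most $\kappa^{1/4}$. Section~\ref{sec:setting} has the precise definitions. A method whose bound depends on $N$ in any way, but not on $\kappa$, is admissible for large $\kappa$.

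\begin{theorem}\label{thm:intro}
Let $n$ be large and $\kappa\ge\exp(N^4)$. Let $s(N,L)$ be the least $s$ such that every $A\in\mathcal A(n,\kappa)$ has an admissible circuit of size at most $s$ and depth at most $L$. There are absolute constants $c,C>0$ such that
\begin{align}
N^{1+\frac1{2L}}e^{-C\sqrt{\log N}}\le s(N,L)&\le CLN^{1+\frac1{2L}}&&\text{for all }L,\label{eq:i1}\\
s(N,L)&\ge cLN^{1+c/L}&&\text{for }L\le\log N,\label{eq:i2}\\
s(N,L)&\ge \frac{cN\log N}{\log(2+L/\log N)}&&\text{for all }L.\label{eq:i3}
\end{align}
In particular, $s(N,L)=\Theta(N\log N)$ for $L=\Theta(\log N)$, and $s(N,L)/N\to\infty$ for $L=N^{o(1)}$.
\end{theorem}

The upper bound is nested dissection, which has $C_A=1$. At logarithmic depth, therefore, relaxing $C_A=1$ to $C_A\le\kappa^{1/4}$ saves at most a constant factor in the worst case. The lower bounds allow unlimited setup time and arbitrary real coefficients, and they assume no geometric locality.

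The theorem has restrictions. The hard tensors vary on the mesh scale, and $\kappa$ is enormous. Theorem~\ref{thm:main} gives weaker bounds for smaller $\kappa$, and Theorem~\ref{thm:poly} gives the sharp bound $N^{3/2}$ for explicitly stored bases when $\kappa\ge N^{20}$. Incomplete factorizations of polynomial depth are not ruled out, although Gauss--Seidel smoothers in any order are covered by Corollary~\ref{cor:mg}. Finally, we bound condition numbers and not iteration counts of Krylov methods.

The proof starts from an idea of Shoup and Smolensky~\cite{SS}, see also~\cite{KV}: products of the entries computed by a small shallow circuit span a space of low dimension. We show that an admissible circuit must nearly generate certain discrete transport solutions, and that products of their entries span a space of dimension $N^{\Omega(N)}$. This requires counting sums of lattice paths, a problem akin to coin weighing~\cite{Lind}. The paths are the consistent digital segments of~\cite{CPS}, for a random order. To pass from exact to approximate computation we use the method of multiplicities~\cite{DKSS}.

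Section~\ref{sec:setting} describes the cost model and the hard matrices. Section~\ref{sec:analysis} proves the lower bounds. Section~\ref{sec:examples} treats nested dissection and the example with polynomial anisotropy, and Section~\ref{sec:conclusions} lists open questions.

\section{Multilevel Space Decompositions}\label{sec:setting}
In this section we fix the class of matrices and the measure of cost. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

\subsection{Problem setting}
Divide $[0,n+1]^2$ into unit squares and cut each along its diagonal of direction $(1,1)$. A continuous piecewise linear function that vanishes on the boundary is identified with its values on $\{1,\dots,n\}^2$. The class $\mathcal A(n,\kappa)$ consists of the matrices defined by
\[
(Au,u)=\int\nabla u\cdot\mathsf K\nabla u,\qquad I\preceq\mathsf K\preceq\kappa I,
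\]
with $\mathsf K$ symmetric and constant on each triangle. The choice $\mathsf K=I$ gives the five-point Laplacian $A_0$, and $N^{-1}I\preceq A_0\preceq8I$.

A \emph{linear circuit} is a directed acyclic graph with real edge weights, $J$ input nodes, and $N$ other nodes designated as outputs. Every node that is not an input computes the weighted sum of its predecessors. The \emph{size} $s$ is the number of edges, and the \emph{depth} is the length of the longest path. The circuit computes a matrix $Z\in\R^{N\times J}$ with columns $\phi_1,\dots,\phi_J$. We discard zero columns, so $J\le s$. The circuit is \emph{admissible} for $A\in\mathcal A(n,\kappa)$ if one of the following holds.
\begin{itemize}
\item (A1) The spaces $\mathcal V_i=\operatorname{span}\{\phi_i\}$ satisfy (SD) with $C_A\le\kappa^{1/4}$.
\item (A2) $Z$ is SPD and $\lambda_{\max}(ZA)\le\kappa^{1/4}\lambda_{\min}(ZA)$.
\end{itemize}
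In both cases $Z$ has rank $N$, so $s\ge N$.

\subsection{Multigrid and subspace descent methods}\label{sec:mg}
A hierarchy with $L$ levels consists of prolongations $P_1,\dots,P_{L-1}$ and smoothing blocks. Block $i$ is a set of $n_i$ unknowns on some level $l$, and $\mathcal V_i$ is spanned by the corresponding columns of $P_1\cdots P_l$. Point smoothers have $n_i=1$, and an exact coarsest solve is one more block. Define the \emph{complexity} of the hierarchy as
\begin{equation}\label{eq:complexity}
\sum_l\operatorname{nnz}(P_l)+\sum_in_i^2 .
\end{equation}
Coarse matrices are not charged. Choosing an $A$-orthogonal basis in each $\mathcal V_i$ does not change $C_A$. These bases are generated by a circuit of depth at most $L$ and size at most \eqref{eq:complexity}.

The following standard argument shows that no cycle or sampling rule can compensate for a large $C_A$. Let $\Pi_i$ be the $A$-orthogonal projection onto $\mathcal V_i$. A \emph{correction} replaces the error $e$ by $e-\omega\Pi_ie$ for some $i$ and some $\omega\in[0,2]$.

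\begin{lemma}\label{lem:slow}
If $C_A>B$, there is an initial error $v\ne0$ such that any $k$ corrections leave an error of $A$-norm at least $(1-2kB^{-1/2})\|v\|_A$.
\end{lemma}
\begin{proof}
Let $T=\sum_i\Pi_i$. If $\lambda_{\min}(T)\ge1/B$, the splitting $v_i=\Pi_iT^{-1}v$ gives $C_A\le B$. Hence some $v\neq0$ satisfies $\|\Pi_iv\|_A\le B^{-1/2}\|v\|_A$ for all $i$. The map $I-\omega\Pi_i$ is nonexpansive, so each correction increases $\|e-v\|_A$ by at most $2B^{-1/2}\|v\|_A$.
\end{proof}

\subsection{A random anisotropic problem}\label{sec:random}
Write a node as $p=(\tau,j)$, and call $\tau$ its time and $j$ its position. The node $p$ and its \emph{parents} $(\tau-1,j)$ and $(\tau-1,j-1)$ are the vertices of a triangle $T_p$. Given a set $\mathcal P$ of nodes and numbers $a_p$, put $\mathsf K=I+2\lambda(1,a_p)^{\intercal}(1,a_p)$ on $T_p$ for $p\in\mathcal P$, and $\mathsf K=I$ elsewhere. Then
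\begin{equation}\label{eq:energy}
\begin{aligned}
\|u\|_A^2&=\|u\|_{A_0}^2+\lambda\sum_{p\in\mathcal P}(Hu)_p^2,\\
(Hu)_p&=u(\tau,j)-(1-a_p)u(\tau-1,j)-a_pu(\tau-1,j-1).
\end{aligned}
\end{equation}

Let $D=2^r\le n/3$. A \emph{patch} is a translate of
\[
Q=\{(\tau,j):0\le\tau<D,\ \tau\le j<3D\}.
\]
Its $3D$ nodes at time $0$ are its \emph{sources}. The parents of all its other nodes lie in the patch. Place $\nu$ disjoint patches in the mesh, where $N/(12D^2)\le\nu\le N/(3D^2)$, and let $\mathcal P$ consist of their non-source nodes. Draw the $a_p$ independently and uniformly from $[0,1]$, and take $\lambda=(\kappa-1)/4$. This defines a random matrix $A\in\mathcal A(n,\kappa)$.

On a patch, the solution of $Hu=0$ with source values $x$ is $M_Qx$. We call $M_Q\in\R^{Q\times3D}$ the \emph{transfer matrix}. Its entry $(p,h)$ is a sum over the lattice paths from $(0,h)$ to $p$. A step into a node $p'$ contributes the factor $a_{p'}$ if it \emph{rises}, that is, increases the position. It contributes $1-a_{p'}$ if it is \emph{flat}. The rows of $M_Q$ are probability vectors.

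\section{Complexity Analysis}\label{sec:analysis}
We first show that an admissible circuit approximates all transfer matrices. We then construct many independent products of their entries, and finally compare this number with what a small circuit permits. Throughout, $D=2^r$ exceeds a sufficiently large absolute constant.

\subsection{Stable decompositions and transfer matrices}
\begin{lemma}\label{lem:transfer}
Let $Z$ be computed by an admissible circuit of size at most $N^2$. For each patch $Q$ there are $3D$ columns of $Z$, whose restriction to $Q$ we denote by $Z_Q$, and a matrix $R_Q\in\R^{3D\times3D}$, such that all entries of $Z_QR_Q-M_Q$ have modulus at most
$\delta:=N^3\kappa^{-1/4}$.
\end{lemma}
\begin{proof}
Extending $M_Qx$ by zero gives a vector $v$ with $Hv=0$, so
\begin{equation}\label{eq:ext}
\|v\|_A^2\le8N\|x\|^2 .
\end{equation}
Conversely, if any $u\in\R^N$ has source values $x$, induction on time gives
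\begin{equation}\label{eq:near}
\|u|_Q-M_Qx\|_\infty\le D\|Hu\|_\infty\le D\lambda^{-1/2}\|u\|_A .
\end{equation}
We shall choose columns whose source values form an invertible matrix $X_0$, and set $R_Q=X_0^{-1}$. Rescaling the columns does not affect $Z_QR_Q$.

Under (A1), normalize $\|\phi_i\|_A=1$ and let $X\in\R^{3D\times J}$ contain the source values of all columns. By (SD) and \eqref{eq:ext}, $X$ has a right inverse $Y$ whose columns have norm at most $\sqrt{8N}\kappa^{1/8}$. Let $X_0$ be a $3D\times3D$ submatrix with the largest absolute determinant. By Cramer's rule the entries of $X_0^{-1}X$ are bounded by one. Hence those of $X_0^{-1}=X_0^{-1}XY$ are bounded by $\sqrt{8NJ}\kappa^{1/8}$.

Under (A2), scale $Z$ so that $A^{-1}\preceq Z\preceq\kappa^{1/4}A^{-1}$, and take the columns indexed by the sources. Their $A$-norms are at most $\sqrt N\kappa^{1/4}$. By \eqref{eq:ext}, the Schur complement of $A$ on the sources is at most $8NI$. Therefore $\|X_0^{-1}\|\le8N$.

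In both cases \eqref{eq:near} bounds the entries of $Z_QR_Q-M_Q$ by $CD^2N^{3/2}\kappa^{1/4}\lambda^{-1/2}\le\delta$.
\end{proof}

\subsection{A determinant estimate}
Let $w_1,\dots,w_D$ be independent and uniform in $[0,1)$. We call $w_\tau$ the \emph{rank} of the step from time $\tau-1$ to time $\tau$. For $b\in[0,1)$ and a complex number $y$ with $|y|=1$, put
\[
o(\tau,b)=\#\{\sigma\le\tau:w_\sigma\le b\},\qquad
f_\tau(b)=y^{\,o(\tau,b)-\tau\mathbf 1[w_\tau\le b]} .
\]
These functions will arise from the Fourier transform of a family of lattice paths.

\begin{lemma}\label{lem:gram}
There is a power of two $K\ge2$ with the following property. If $d=D/K\ge2$ and $\operatorname{Re}y\le0$, the Gram matrix $G$ of $f_K,f_{2K},\dots,f_{dK}$ in $L^2(0,1)$ satisfies
\[
\E\log\det(I+dG)\ge\tfrac12\,d\log d .
\]
\end{lemma}
\begin{proof}
Let $\eta=1/d$ and $\beta=K^{-1/2}$. We merge the $d$ functions along a binary tree. Consider two adjacent groups of $m$ functions, with spans $V_1,V_2$, Gram matrices $G_1,G_2$ and joint Gram matrix $G'$. The Schur complement formula gives
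\[
\det(G'+\eta I)=\det(G_1+\eta I)\det(G_2+\eta I)\prod_j(1-\tilde c_j^2).
\]
Here $\tilde c_j$ are the singular values of $(G_1+\eta I)^{-1/2}G'_{12}(G_2+\eta I)^{-1/2}$. They are bounded by the cosines $c_j$ of the principal angles between $V_1$ and $V_2$. Since $\|G_i\|\le m$, they are also bounded by $m/(m+\eta)$. Let $Y(u)\le m$ be the number of $j$ with $1-c_j^2<e^{-u}$. The loss in this merge is
\begin{equation}\label{eq:loss}
-\sum_j\log(1-\tilde c_j^2)\le\int_0^{\log(2d^2)}Y(u)\,du .
\end{equation}
We bound $\E Y(u)$ in two ways.

\emph{Moderate angles.} Rotate $b$ and all ranks by $\alpha$ modulo one. Then $\mathbf 1[w_\sigma\le b]$ changes by $\mathbf 1[w_\sigma\ge1-\alpha]-\mathbf 1[b\ge1-\alpha]$. The exponent of $f_\tau$ equals $\sum_{\sigma\le\tau}(\mathbf 1[w_\sigma\le b]-\mathbf 1[w_\tau\le b])$, so it changes by an amount independent of $b$. Let $\Pi(b,b')$ be the kernel of the orthogonal projection onto the span of at most $m$ specified functions $f_\tau$. It follows that $\E\Pi(b,b)$ does not depend on $b$, and thus
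\begin{equation}\label{eq:flat}
\E\,\Pi(b,b)\le m .
\end{equation}

Let $V_2'$ be the span of the second group without its first $\lfloor\beta m\rfloor$ members. There are $k\ge\beta mK/2$ steps strictly between the last index used in $V_1$ and the first index used in $V_2'$. Let $g_1(b)$ be the product of $y^{\mathbf 1[w_\sigma\le b]}$ over the steps before this gap, and $g(b)$ the product over the gap. Then $V_1=g_1W_1$ and $V_2'=g_1gW_2$, where $W_1$, $g$ and $W_2$ are independent. Multiplication by a function of modulus one preserves the diagonal of a projection kernel, so $W_1$ and $W_2$ satisfy \eqref{eq:flat}. With $x=|b-b'|$,
\[
|\E\,g(b)\overline{g(b')}|=|1-x+xy|^k\le e^{-kx(1-x)} .
\]
Average first over $g$, and then use $|\Pi(b,b')|^2\le\Pi(b,b)\Pi(b',b')$ and the Cauchy--Schwarz inequality. This gives
\[
\E\tr(\Pi_{V_1}\Pi_{V_2'})\le m^2\iint e^{-kx(1-x)}\,db\,db'\le Cm^2/k\le C\beta m .
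\]
By interlacing, $Y(u)\le\beta m+\tr(\Pi_{V_1}\Pi_{V_2'})/(1-e^{-u})$. Hence
\begin{equation}\label{eq:Y1}
\E Y(u)\le C\beta m/\min(u,1).
\end{equation}

\emph{Small angles.} After division by $g_1$, the members of $V_1$ and $V_2$ are step functions whose jumps lie in two disjoint sets of $mK$ ranks. These $m'=2mK$ ranks cut $[0,1)$ into cells numbered $0,\dots,m'$. For an integer $\ell\ge1$, call a cell bad if its number is divisible by $\ell$ or its length is outside $[1/(\ell m'),\ell/m']$. A given cell is shorter than $x$ with probability at most $m'x$. So the expected number of bad cells is at most $C(1+m'/\ell)$.

Suppose that $u_1\in V_1/g_1$ vanishes on every bad cell and on the cell after it. Let $u_2\in V_2/g_1$, and let $e_i$ be the value of $u_1-u_2$ on cell $i$. The two functions never jump together, so the jump of $u_1$ between cells $i-1$ and $i$ is at most $|e_{i-1}|+|e_i|$. On each maximal run of good cells, $|u_1|$ is therefore at most twice the sum of the $|e_i|$ over the run. A run has fewer than $\ell$ cells, whence $\|u_1\|^2\le4\ell^4\|u_1-u_2\|^2$. By the min--max principle, $Y(\log(4\ell^4))$ is at most twice the number of bad cells. Thus
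\begin{equation}\label{eq:Y2}
\E Y(u)\le C(1+mKe^{-u/4}).
\end{equation}

Use $Y\le m$ and \eqref{eq:Y1} for $u\le8\log K$, and both \eqref{eq:Y1} and \eqref{eq:Y2} for larger $u$. The expectation of \eqref{eq:loss} is then at most
$C\beta m\log K+C\min(\beta m,1)\log d$.
There are $d/(2m)$ merges for each $m=1,2,4,\dots,d/2$, and a single function has determinant $1+\eta\ge1$. Summing,
\[
\E\log\det(G+\eta I)\ge-C\beta\log K\cdot d\log d .
\]
It remains to choose $K$ so that $C\beta\log K\le1/2$.
\end{proof}

\subsection{Counting sums of lattice paths}
A \emph{line} is a pair $(h,b)$ with $h\in\{D,\dots,2D-1\}$ and $b\in[0,1)$. It visits the nodes $(\tau,h+o(\tau,b))$, which lie in $Q$ for $\tau<D$. Label each of its edges by the step $\tau$, the end position modulo $D$, and the type, flat or rising. For an interval $\Delta$ of steps, let $z_\Delta\in\R^{2D|\Delta|}$ be the indicator of the labels that the line uses in $\Delta$. Given $t$ lines and stopping times $T_1,\dots,T_t\in\{1,\dots,D\}$, let $S$ be the sum of the indicators of the lines, where line $i$ is restricted to the steps before $T_i$.

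\begin{lemma}\label{lem:paths}
Let $q=\lceil\sqrt r\rceil$, and let $\rho>0$ be a sufficiently small absolute constant. In each case below there are distinct ranks and $t$ lines for which $S$ takes at least $e^{\mathsf h}$ values as the stopping times vary:
\begin{itemize}
\item[(a)] $t=\lfloor\rho D^2\rfloor$ and $\mathsf h=c\,t\log D$;
\item[(b)] $t=\lfloor2^{-3q}D^2\rfloor$ and $\mathsf h=t(\log D-C\sqrt{\log D})$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose all ranks, lines and stopping times independently and uniformly. Let $\mathcal L$ denote the ranks and the lines. It suffices to bound the entropy $\mathsf H(S\mid\mathcal L)$ from below. Let $\Delta_{i,l}$ be the dyadic interval of length $2^l$ containing $T_i$, and let $\mathcal F_l$ consist of $\mathcal L$ and $\Delta_{1,l},\dots,\Delta_{t,l}$.

\emph{(a) Step 1: Fourier transform.} Put $\Sigma_\Delta=D\,\E_{\rm line}\,z_\Delta z_\Delta^{\intercal}$. This matrix depends only on the ranks in $\Delta$, and commutes with shifts of the position. Write $\Sigma$ when $\Delta=\{1,\dots,D\}$.

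Let $y^D=1$. For numbers $x_\tau$ supported on the multiples of $K$, let $\psi$ have the value $D^{-1/2}y^jx_\tau$ on the flat edge $(\tau,j)$ and $D^{-1/2}y^{j-\tau}x_\tau$ on the rising edge $(\tau,j)$. Then $\|\psi\|^2=2\|x\|^2$ and $\psi^*\Sigma\psi=\|\sum_\tau x_\tau f_\tau\|_{L^2}^2$. Different $y$ give orthogonal blocks of $\Sigma$, and at least $D/2$ of them have $\operatorname{Re}y\le0$. Since $D/2\ge d$, interlacing and Lemma~\ref{lem:gram} give
\begin{equation}\label{eq:det}
\E\log\det(I+D\Sigma)\ge c_0D^2r
\end{equation}
for an absolute constant $c_0>0$.

\emph{Step 2: distribution over the levels.} Let $\theta=e^{c_0/4}$. Set $\Gamma_\Delta=I$ if $|\Delta|=1$. For a dyadic interval with halves $\Delta',\Delta''$, set
\[
\Gamma_\Delta=\theta\,(\Gamma_{\Delta'}\oplus\Gamma_{\Delta''})+|\Delta|\Sigma_\Delta .
\]
We always have $\Gamma_\Delta\succeq|\Delta|\Sigma_\Delta$, and $\Sigma_\Delta\preceq2(\Sigma_{\Delta'}\oplus\Sigma_{\Delta''})$. So the eigenvalues $\mu_j$ of the second summand relative to the first lie in $[0,4]$. With $g_\Delta=z_\Delta^{\intercal}\Gamma_\Delta^{-1}z_\Delta$,
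\[
\sum_j\log(1+\mu_j)\le5\sum_j\frac{\mu_j}{1+\mu_j}=5D|\Delta|\,\E_{\rm line}\,g_\Delta .
\]
The law of $g_\Delta$ depends only on the level $l$ of $\Delta$, and we write $g_l$ for it. Summing over the dyadic tree gives
\[
\E\log\det\Gamma_{\{1,\dots,D\}}\le2D^2r\log\theta+5D^2\sum_{l=1}^r\E g_l .
\]
Since $\Gamma_{\{1,\dots,D\}}\succeq I+D\Sigma$, \eqref{eq:det} yields $\sum_l\E g_l\ge4c_1r$ with $c_1=c_0/40$.

The ranks in $\Delta$ cut $[0,1)$ into $|\Delta|+1$ cells. If $b$ lies in a cell of length $x$, then $\Sigma_\Delta\succeq xz_\Delta z_\Delta^{\intercal}$, so $g_\Delta\le1/(x|\Delta|)$. Each cell is shorter than $1/(\Lambda|\Delta|)$ with probability at most $1/\Lambda$. Hence $\E[g_l\mathbf 1(g_l>\Lambda)]\le2/\Lambda$. Taking $\Lambda=2/c_1$, we obtain
\begin{equation}\label{eq:good}
\sum_{l=1}^r\Pr(g_l\ge c_1)\ge c_1^2r .
\end{equation}

\emph{Step 3: a test for one stopping time.} Fix $i$ and $l\le r-2$. Let $\Delta$ be the second quarter of $\Delta_{i,l+2}$, and set $\psi=\Gamma_\Delta^{-1}z_\Delta/g_\Delta$ for line $i$. The contribution of this line to $(\psi,S)$ is $0$ if $T_i$ lies in the first quarter, and $1$ if it lies in the fourth.

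Given $\mathcal F_{l+2}$, the contributions of all lines are independent. That of a line $i'\ne i$ is deterministic unless $\Delta_{i',l+2}=\Delta_{i,l+2}$, an event of probability $4|\Delta|/D$. On this event, the steps of $\Delta$ before $T_{i'}$ form a union of dyadic intervals, with at most one at each depth $k\ge0$ below $\Delta$. A given interval $\Delta'$ of depth $k$ occurs with probability at most $2^{-k}$, independently of the line. By construction, $\Gamma_\Delta\succeq\theta^k\bigoplus_{\Delta'}|\Delta'|\Sigma_{\Delta'}$. So the term of depth $k$ has second moment at most
\[
\frac{2^{-k}}D\sum_{\Delta'}\psi^{\intercal}\Sigma_{\Delta'}\psi\le\frac{\theta^{-k}}{D|\Delta|g_\Delta}.
\]
By Minkowski's inequality, the total conditional variance of the other contributions has mean at most $C\rho/g_\Delta$, where we average over the other lines and their intervals.

Take $\rho$ small. By Markov's inequality, this variance is at most $1/100$ with probability at least $\frac12\Pr(g_l\ge c_1)$. In that case Chebyshev's inequality shows that the laws of $S$, given that $T_i$ lies in the first or in the fourth quarter, are at total variation distance at least $9/10$. Pinsker's inequality then gives
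\[
\mathsf I(S;\Delta_{i,l}\mid\mathcal F_{l+2})\ge c\Pr(g_l\ge c_1).
\]
The chain rule, the conditional independence of the $T_i$, and \eqref{eq:good} imply
\[
\mathsf H(S\mid\mathcal L)\ge\frac12\sum_{l=0}^{r-2}\sum_{i=1}^t\mathsf I(S;\Delta_{i,l}\mid\mathcal F_{l+2})\ge c\,tr .
\]

\emph{(b)} Two independent lines have the same position modulo $D$ at time $\tau$ with probability $1/D$. They meet again $k<D$ steps later only if none of those $k$ ranks separates their thresholds. This has probability $2/(k+2)$. Their indicators therefore satisfy
\[
\E(z_\Delta,z'_\Delta)^2\le C|\Delta|\,r/D .
\]
Now take $\Delta=\Delta_{i,l+q}$ and test $S$ with the indicator $z_\Delta$ of line $i$. That line contributes exactly $T_i-\min\Delta$. Given $\mathcal F_{l+q}$, the other contributions have expected variance at most
\[
t\cdot\frac{|\Delta|}D\cdot\frac{C|\Delta|r}D\le Cr2^{-q}4^l\le4^l .
\]
Thus $S$ and $\mathcal F_{l+q}$ determine the index of $\Delta_{i,l}$ up to an integer error with bounded second moment. Such an error has bounded entropy. Applying this for $l=r-q,r-2q,\dots$ gives
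\[
\mathsf H(T_1,\dots,T_t\mid S,\mathcal L)\le Ct(r/q+q).
\]
Subtracting this from $t\log D$ completes the proof.
\end{proof}

We now turn distinct sums into independent polynomials. Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial.

\begin{lemma}\label{lem:monomials}
In each case of Lemma~\ref{lem:paths}, after adjusting the constant in $\mathsf h$, there is a space $\mathcal W$ of polynomials of degree $t$ in the entries of a $Q\times3D$ matrix such that $\dim\mathcal W\ge e^{\mathsf h}$ and
\[
\|\Phi(M_Q(a))\|_1\ge\gamma\|\Phi\|_1\quad\text{for all }\Phi\in\mathcal W,\qquad\gamma=e^{-Ct^2D^3}.
\]
Here $\Phi(M_Q(a))$ is regarded as a polynomial in the variables $a_p$.
\end{lemma}
\begin{proof}
Fix the ranks and lines from Lemma~\ref{lem:paths}. Give $a_{(\tau,j)}$ the weight $k$ if $w_\tau$ is the $k$th smallest rank. All paths between two given nodes have the same number of rises, and a line rises at the steps of smallest rank. Consider the entry of $M_Q$ that belongs to the two ends of a stopped line. It has a unique monomial of least weight, namely the product of the $a_p$ over the rises of that line, and its coefficient is one.

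Each tuple of stopping times thus gives a product of $t$ entries, whose least-weight monomial records how often each rising edge is used. By conservation of flow, these counts and the multiset of end nodes determine $S$. There are at most $\binom{3D^2+t}{t}$ such multisets. This number is $e^{O(t)}$ in case (a) and $e^{O(tq)}$ in case (b). So we can select $e^{\mathsf h}$ products with distinct least-weight monomials. Let them span $\mathcal W$.

Each product has $\|\cdot\|_1\le3^{tD}$ in the variables $a_p$, and its least weight is at most $tD^2$. Let $\epsilon=3^{-tD}/2$, and multiply each variable of weight $k$ by $\epsilon^k$. This does not increase $\|\cdot\|_1$. In each product, the least-weight coefficient is now at least twice the sum of the absolute values of the others. The triangle inequality gives the claim with $\gamma=\epsilon^{tD^2}/2$.
\end{proof}

\subsection{Complexity}
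The last ingredient is a standard small-ball estimate.

\begin{lemma}\label{lem:smallball}
Let $F$ be a polynomial in at most $N$ variables, of degree at most $t$ in each, with some coefficient of modulus at least $\zeta>0$. For $a$ uniform in the unit cube,
\[
\Pr(|F(a)|\le\epsilon)\le6^N(\epsilon/\zeta)^{1/(2t)} .
\]
\end{lemma}
\begin{proof}
In one variable write $F=F_0\prod_i(a-\alpha_i)$. Every coefficient is at most $2^t|F_0|\prod_i\max(1,|\alpha_i|)$ in modulus. For every complex $\alpha$,
\[
\int_0^1\bigl(|a-\alpha|/\max(1,|\alpha|)\bigr)^{-1/2}\,da\le4 .
\]
H\"older's inequality gives $\E|F|^{-1/(2t)}\le6\zeta^{-1/(2t)}$. Apply this to one variable at a time, following the chosen coefficient, and use Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,D_0>0$ with the following property. Let $D$ be a power of two with $D_0\le D\le n/3$, and let $\kappa\ge N^{D^7}$. With probability at least $1-e^{-N}$, every admissible circuit of size $s$ and depth at most $L$ for the random matrix of Section~\ref{sec:random} satisfies
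\begin{align}
s&\ge ND^{1/L}e^{-C\sqrt{\log D}},\label{eq:m1}\\
s&\ge cLND^{c/L}\qquad\text{if }L\le\log D,\label{eq:m2}\\
s&\ge\frac{cN\log D}{\log(2+L/\log D)}.\label{eq:m3}
\end{align}
\end{theorem}
\begin{proof}
We may assume $s\le ND$. Take $t$ and $\mathcal W$ from either case of Lemma~\ref{lem:monomials}. Put $\bar t=\nu t\le N$, and let $m\ge\bar t/D$ be an integer to be chosen later.

A \emph{pattern} is a circuit without its weights, together with a choice of $3D$ inputs for each patch. There are at most $\exp(CDN\log N)$ patterns. For a given pattern, let $F(\omega,R)=(Z_QR_Q)_Q$, where $\omega$ is the vector of edge weights. The map $F$ has at most $3DN$ components. Each has degree at most $L$ in the $s$ variables $\omega$, and is linear in the at most $3N$ variables $R$. Call the pattern \emph{small} if
\begin{equation}\label{eq:small}
\binom{3DN+m}{m}\binom{s+L\bar t}{s}\binom{3N+\bar t}{\bar t}<e^{\nu\mathsf h}.
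\end{equation}

\emph{Small patterns fail.} Let $\mathcal W^{\otimes\nu}$ be spanned by products of members of $\mathcal W$, one for each patch. Its dimension is at least $e^{\nu\mathsf h}$. We ask for $\Phi\in\mathcal W^{\otimes\nu}$ such that every partial derivative of $\Phi$ of order less than $m$ vanishes identically after composition with $F$. The number of these homogeneous linear conditions is at most the left side of \eqref{eq:small}. So a small pattern has such a $\Phi$, with $\|\Phi\|_1=1$, and $\Phi$ does not depend on $a$.

Suppose that for some $\omega$ and $R$, the vector $F(\omega,R)$ is entrywise within $\delta$ of $M(a)=(M_Q(a))_Q$. Its entries are then bounded by two. Expanding $\Phi$ about this point, where it vanishes to order $m$, gives
\begin{equation}\label{eq:tiny}
|\Phi(M(a))|\le3^{\bar t}\delta^m .
\end{equation}
On the other hand, applying Lemma~\ref{lem:monomials} to one patch at a time gives $\|\Phi\circ M\|_1\ge\gamma^\nu$. This polynomial has degree at most $t$ in each $a_p$, so one of its coefficients is at least $\gamma^\nu(t+1)^{-N}$ in modulus. By Lemma~\ref{lem:smallball}, the probability of \eqref{eq:tiny} is at most
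\[
e^{CD^3N}\delta^{m/(2t)}\le e^{CD^3N}\delta^{N/(24D^3)}\le\exp(-cD^4N\log N),
\]
since $\delta\le N^{3-D^7/4}$. Take a union bound over the patterns and the two cases, and apply Lemma~\ref{lem:transfer}. With probability at least $1-e^{-N}$, inequality \eqref{eq:small} is false for every admissible circuit.

\emph{Case (a).} Here $\bar t=\Theta(N)$ and $\mathsf h=2c_2t\log D$ for a constant $c_2>0$. Take $m=\lceil c_2\bar t/2\rceil$. Since $\binom{u+v}{u}\le(e(1+v/u))^u$, the failure of \eqref{eq:small} gives
\[
\log\binom{s+L\bar t}{s}\ge c_2\bar t\log D .
\]
With $x=s/\bar t$, we obtain both
\[
L\log\bigl(e(1+x/L)\bigr)\ge c_2\log D\qquad\text{and}\qquad x\log\bigl(e(1+L/x)\bigr)\ge c_2\log D .
\]
The left side of the second inequality increases with $x$, and \eqref{eq:m3} follows. For $L\le\frac14c_2\log D$, the first gives $x\ge LD^{c_2/(2L)}$, which is \eqref{eq:m2}. For the remaining $L\le\log D$, \eqref{eq:m2} follows from \eqref{eq:m3}.

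\emph{Case (b).} Here $N/\bar t\le C2^{3q}$. Take $m=\lceil\bar t/q\rceil$. The first and third factors in \eqref{eq:small} are at most $\exp(C\bar t\sqrt{\log D})$. Hence
\[
L\log\Bigl(e\Bigl(1+\frac s{L\bar t}\Bigr)\Bigr)\ge\log D-C\sqrt{\log D}.
\]
Since $s\ge N\ge\bar t$, this implies \eqref{eq:m1}.
\end{proof}

For example, fix $k$, let $L=O(\log N)$, and take $D$ of order $(\log N)^k$. Then \eqref{eq:m3} gives $s\ge ckN$ for large $N$. Thus any prescribed linear bound already fails at a quasi-polynomial anisotropy ratio.

\section{Examples}\label{sec:examples}
In this section we compare the lower bounds with nested dissection, and then reduce the anisotropy needed for explicitly stored bases.

\subsection{Nested dissection}
The next lemma is George's method~\cite{George}, arranged in $L$ layers.

\begin{lemma}\label{lem:nd}
For every $A\in\mathcal A(n,\kappa)$ and every $L\ge1$, a circuit of depth at most $L$ and size at most $CLN^{1+1/(2L)}$ generates an $A$-orthogonal basis.
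\end{lemma}
\begin{proof}
Let $\mathcal S_k$ be the set of nodes with a coordinate divisible by $2^k$, so that $|\mathcal S_k|\le2N/2^k$. These nodes cut the mesh into cells of side at most $2^k$. Let $W_k$ consist of the $u$ with $Au=0$ off $\mathcal S_k$. Such a vector is determined by its values on $\mathcal S_k$. We have $W_0=\R^N$ and $W_{k_*}=\{0\}$, where $k_*=\lfloor\log_2n\rfloor+1$.

The $A$-orthogonal complement of $W_k$ in $W_{k-1}$ consists of the members of $W_{k-1}$ that vanish on $\mathcal S_k$. It splits orthogonally over the cells of side $2^k$. So it has an $A$-orthogonal basis of $O(N/2^k)$ vectors, each supported in one cell.

Let $\ell=\lceil k_*/L\rceil$. Layer $l=0,\dots,L-1$ of the circuit holds the values of a member of $W_{l\ell}$ on $\mathcal S_{l\ell}$. Each basis vector with $l\ell<k\le(l+1)\ell$ enters this layer through $O(4^k/2^{l\ell})$ edges. Each node of the layer also depends on $O(2^{(l+1)\ell})$ nodes of the next layer, namely those on the boundary of its cell. Every layer therefore costs $O(2^\ell N)$ edges, and $2^\ell\le CN^{1/(2L)}$.
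\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
The upper bound is Lemma~\ref{lem:nd}. For the lower bounds, apply Theorem~\ref{thm:main} with $n/6<D\le n/3$, noting that $N^{D^7}\le\exp(N^4)$. For $\log D<L\le\log N$, \eqref{eq:i2} follows from \eqref{eq:i3}.
\end{proof}

Combining Theorem~\ref{thm:main} with Section~\ref{sec:mg} gives the following statement about multigrid itself.

\begin{corollary}\label{cor:mg}
Let $n$ be large and $\kappa\ge\exp(N^4)$. There is $A\in\mathcal A(n,\kappa)$ with the following property. For every hierarchy with $L$ levels and complexity below $cN\log N/\log(2+L/\log N)$, some initial error cannot be halved in the $A$-norm by fewer than $\kappa^{1/8}/4$ corrections, in any order.
\end{corollary}

This covers RFASD with exact local solves and any sampling distribution. It also covers Galerkin V- and W-cycles with point or block Gauss--Seidel smoothing.

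\subsection{An example with polynomial anisotropy}
Depth one corresponds to storing each basis vector on the fine mesh. In that case a direct construction gives the sharp bound with a much smaller $\kappa$.

\begin{theorem}\label{thm:poly}
Let $n$ be large and $\kappa\ge N^{20}$. There is $A\in\mathcal A(n,\kappa)$ such that any vectors $\phi_1,\dots,\phi_J$ satisfying (A1) have at least $cN^{3/2}$ nonzero entries in total.
\end{theorem}
\begin{proof}
Let $k=\lfloor cn\rfloor$. By Kashin's theorem~\cite{Kashin}, there is an orthogonal $k\times k$ matrix $U$ with
\[
\|x\|_1+\|Ux\|_1\ge c\sqrt k\,\|x\|_2\qquad\text{for all }x .
\]
Hence at least $ck$ entries of $(x,Ux)$ have modulus at least $c\|x\|_2/\sqrt k$. After changing the sign of a row if necessary, $U$ is a product of $O(k)$ layers of rotations of disjoint adjacent coordinates~\cite{SK}. Splitting each layer into four makes all angles at most $\pi/4$.

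\emph{The matrix.} We realize $U$ by a network in which each node is a linear combination of its parents. The coordinates are kept at even positions. A rotation $x'=\alpha x+\beta y$, $y'=(y-\beta x')/\alpha$ takes four steps:
\[
\begin{array}{c|ccccc}
\text{position}&0&1&2&3&4\\\hline
\text{time }0&x&&y&&\\
\text{time }1&&x&y&y&\\
\text{time }2&&&x'&y&\\
\text{time }3&&&x'&y'&\\
\text{time }4&&&x'&&y'
\end{array}
\]
An unpaired coordinate is copied along the positions $0,1,2,2,2$. Add $k$ identity layers at both ends. The network fits into the mesh. Its solution with source values $x$ has at least $ck^2$ entries of modulus at least $c\|x\|_2/\sqrt k$. Since the layers are orthogonal and $\alpha\ge1/\sqrt2$, a unit residual at one node changes every later value by at most $C$.

The value at each node is the inner product of $x$ with a unit vector. A random unit vector $x$ therefore gives, with positive probability, a solution $v^\circ$ with $N^{-2}\le|v^\circ|\le1$ at all nodes of the network. Under the substitution $v=v^\circ u$, the two coefficients of each equation sum to one. So the equations become $Hu=0$, with $|a_p|\le2N^2$. Taking $\lambda=c\kappa/N^4$ in \eqref{eq:energy} defines $A\in\mathcal A(n,\kappa)$.

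\emph{The bound.} We may assume $J\le N^2$ and $\|\phi_i\|_A=1$. Let $x_i$ be the source values of $v^\circ\phi_i$, and let $X=(x_1,\dots,x_J)$. For unit source values, the exact solution $u$, extended by zero, has $\|u\|_A^2\le8N^5$. By (SD), $X$ has a right inverse $Y$ with $\|Y\|\le\sqrt{8kN^5}\,\kappa^{1/8}$. The columns with $\|x_i\|_2<N^{-4}\kappa^{-1/8}$ contribute at most $1/2$ to $XY=I$ in operator norm. So there are at least $k$ other columns.

For each of these, $v^\circ\phi_i$ differs on the network from the solution with source values $x_i$ by at most $CN\lambda^{-1/2}\le CN^3\kappa^{-1/2}$. For $\kappa\ge N^{20}$ this is smaller than $cN^{-4}\kappa^{-1/8}/\sqrt k$. Thus $\phi_i$ has at least $ck^2$ nonzero entries, and the total is at least $ck^3$.
\end{proof}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Worst-case size of a circuit generating a decomposition with $C_A\le\kappa^{1/4}$.}\label{tab:summary}
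\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\toprule
Depth $L$&Lower bound&Anisotropy used&Nested dissection\\
\midrule
$1$&$\Omega(N^{3/2})$&$N^{20}$&$O(N^{3/2})$\\
fixed&$N^{1+1/(2L)-o(1)}$&$\exp(N^4)$&$O(N^{1+1/(2L)})$\\
$\Theta(\log N)$&$\Omega(N\log N)$&$\exp(N^4)$&$O(N\log N)$\\
$\log N\le L\le N^{o(1)}$&$\omega(N)$&$\exp(N^4)$&$O(N\log N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conclusions}
No construction, algebraic or geometric, gives every sparse SPD matrix a hierarchy with $N^{o(1)}$ levels, linear complexity, and a stability constant independent of the matrix entries. The obstruction occurs already for scalar anisotropic diffusion in the plane. For that class, with unbounded anisotropy, nested dissection has the optimal worst-case order at logarithmic depth and the optimal exponent at every fixed depth. Isotropic coefficients on the same mesh give diagonally dominant matrices, which have preconditioners of linear size and polylogarithmic depth for arbitrary contrast~\cite{LPS}. In this model, rough anisotropy is therefore provably harder than rough contrast.

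Three questions remain. We do not know whether polynomial anisotropy forces superlinear size at logarithmic depth. The dimension count gives no superlinear bound at polynomial depth. It also cannot exceed $N\log N$ at logarithmic depth, so deciding whether the size $N^{4/3}$ of nested dissection is optimal in three dimensions will need another idea.

\end{document}
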